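# Failure of Average Optimality in Decentralized Control Under Arbitrarily Frequent State Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wachs, Schochetman, and Smith proved that limits of finite horizon optima are average optimal in a fully observed Markov decision process whose coefficients of ergodicity are bounded away from one. We show that no positive bound on their coefficients suffices once the observations are divided between two cooperating decision makers. For every rational $\alpha\in(0,1)$ we construct finite, time-homogeneous, two-member teams whose state is reset to one fixed state with probability $1-\alpha$ in every period, whatever the members do. The costs take the values $0$, $1$, and $\lceil 73\alpha^{-7}\rceil$. In this class, the optimal finite horizon average costs can have the lower and upper limits of any computable rational sequence in $[0,1]$. No algorithm approximates the optimal average cost, even with an oracle for the halting problem. Average optimal strategies need not exist, and neither limits of finite horizon optima nor strategies of bounded memory need be nearly optimal. All of this follows from one theorem: such a team can simulate any probabilistic Turing machine, and departing from the simulation never lowers the expected cost of any period.

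*Key words:* infinite horizon optimization; average optimality; coefficient of ergodicity; decentralized control; limit value; undecidability

*MSC2020 subject classification:* Primary: 90C40; secondary: 93E20, 03D35

## 1. Introduction

An infinite horizon control problem is usually approached through its finite horizon truncations. For the average cost criterion, the customary justification is that the system forgets its past. Wachs, Schochetman, and Smith [18], building on Schochetman and Smith [14], made this precise for nonhomogeneous Markov decision processes (MDPs). They treat the MDP as a deterministic problem whose states are probability distributions. A bound $\alpha<1$ on a coefficient of ergodicity yields a property called near reachability. This in turn makes their strongly efficient strategies, which include all limits of finite horizon optima, average optimal. It is enough that some one state be entered with probability at least $1-\alpha$ in each period, from every state and under every action [18, Corollary 4.1]. Stettner [16] gives related results on Polish state spaces.

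The argument of [18] needs no optimality equation, and a deterministic reformulation is available for any sequential pattern of information (Witsenhausen [19]). It is therefore natural to ask whether ergodicity of the state is all that is needed, regardless of who observes what.

For one decision maker the known results are encouraging. In every finite homogeneous partially observed MDP, the optimal finite horizon average costs converge (Rosenberg, Solan, and Vieille [13]), and strategies of finite memory are nearly optimal (Chatterjee, Saona, and Ziliotto [7]). The limit cannot be approximated in general (Madani, Hanks, and Condon [12]), but ergodicity helps. If the Dobrushin coefficient of the transitions is below $1/3$, the average cost optimality equation has a solution for every observation channel (Demirci, Kara, and Yüksel [9]). Chatterjee, Lurie, Saona, and Ziliotto obtain approximation algorithms for ergodic unobserved MDPs [5] and, under a condition of Doeblin type, for zero-sum games with public signals [6]. Without such a condition, those games need not have a limit value (Ziliotto [20]).

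We show that for two cooperating decision makers the answer is negative, however small $\alpha>0$ may be. Fix a rational $\alpha\in(0,1)$. We construct finite homogeneous teams, with costs $0$, $1$, and $\lceil73\alpha^{-7}\rceil$, whose state is reset with probability $1-\alpha$ in each period. Within this class:

- The optimal finite horizon average costs need not converge. Their lower and upper limits can be those of any computable rational sequence in $[0,1]$ (Theorem 4.1).
- Optimal average cost $0$ cannot be distinguished algorithmically from optimal average cost $1$, even with a halting oracle (Corollary 4.1).
- In one team the finite horizon averages tend to $0$, the optimal average cost is $1/2$ and is not attained, and every limit of finite horizon optima has average cost at least $1$ (Theorem 4.2).
- In another the optimal average cost is $0$, but bounded memory for either member forces an average cost of at least $1$ (Theorem 4.3).

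In each of these teams, a single decision maker who received both members' signals would observe the state exactly, and [18] would apply. The failures are due entirely to the division of information. The largest cost grows as $\alpha$ decreases, and some such growth is unavoidable (§5).

Computational hardness of teams without ergodicity is well known; see Bernstein et al. [3] for finite horizons and Hermanns, Krčál, and Vester [11] for almost sure reachability. The closest antecedent of our construction is due to Feige and Shamir [10], whose finite state verifier uses two provers to store the tape of a Turing machine. Such a verifier can keep secrets and can reject permanently. A system that is almost always reset can do neither. Indeed, the members may replace their history by a fictitious one, escape notice with probability at least $1-\alpha$, and repeat the attempt as often as they like.

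We therefore store everything in the members' own memories, including the record of their misbehavior. The tools for this are standard: additive secret sharing, chained hashes as in memory checking (Blum et al. [4]), and the manipulation detection code of Cramer et al. [8]. The main new step is Lemma 3.4, which shows that no number of attempts can reliably clear the record. Its proof compares two copies of the play at the last time of a deviation. This device was suggested by Tsirelson's theorem on Walsh's Brownian motion [17] and its treatment by Barlow et al. [1].

Section 2 defines the team problem. Section 3 proves the simulation theorem, and §4 applies it to average optimality. Section 5 discusses the limits of the results. Appendix A shows that the failures disappear when all transition probabilities are positive.

## 2. The team problem

A *team*, or decentralized partially observed MDP, has a finite state set $I$ and two members. Member $k\in\{1,2\}$ has a finite action set $D^k$ and a finite signal set $Y^k$. We always write $l=3-k$ for the partner of $k$.

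The first state $i_1$ has a given distribution. In period $t=1,2,\ldots,$ a pair of signals $y_t=(y_t^1,y_t^2)$ is drawn from a distribution $o(\cdot\mid i_t)$. Member $k$ sees only $y_t^k$ and chooses $a_t^k\in D^k$. With $a_t=(a_t^1,a_t^2)$, the team incurs the unobserved cost $c(i_t,a_t)$, and $i_{t+1}$ is drawn from $p(\cdot\mid i_t,a_t)$.

A *deterministic strategy* $x$ specifies each $a_t^k$ as a function of $y_1^k,\ldots,y_t^k$. There are finitely many choices in each period, so these strategies form a compact product space. A *randomized strategy* is a probability measure on this space, which covers both private and common randomization. The word strategy alone allows either kind.

Let $c_t(x)$ be the expected cost of period $t$ under $x$, and put

$$C(x,N)=\sum_{t=1}^N c_t(x),\qquad V_N=\min_x C(x,N),$$

$$A(x)=\limsup_N \frac{C(x,N)}N,\qquad v=\inf_x A(x).$$

A strategy is *average optimal* if $A(x)=v$. A *horizon limit* is a limit of deterministic strategies that are optimal for horizons tending to infinity. Horizon limits exist by compactness. They are strongly efficient in the sense of [18, Definition 3.4] for any metric on the deterministic states, by [18, Lemma 3.2].

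**Definition 2.1 (The class $\mathscr T_\alpha$).** Let $\alpha\in(0,1)$ be rational, and let $M=\lceil73\alpha^{-7}\rceil$. A team with rational data belongs to $\mathscr T_\alpha$ if

- (i) there is a state $*$ with $p(*\mid i,a)=1-\alpha$ for all $i$ and $a$;
- (ii) all costs lie in $\{0,1,M\}$; and
- (iii) $i_t$ is almost surely a fixed function of $y_t$ and $a_{t-1}$, where $a_0$ is a fixed action.

By (i), both coefficients of ergodicity $\phi$ and $\psi$ used in [18] are at most $\alpha$ for every decision rule $I\to D^1\times D^2$. By (iii), merging the two members produces a fully observed MDP. The number $\alpha$ is fixed from now on.

## 3. Faithful simulation of a machine

We first run a Turing machine in a way that tolerates arbitrarily many idle periods. We then divide this run between two members and show that they cannot profit by departing from it.

### 3.1. Slowed machines

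A *machine* is a nonhalting Turing machine with one two-sided tape, initially blank, and with its head initially at cell $0$. At each step it reads the scanned symbol, an input bit, and a fair coin. It then writes a symbol, changes its control state, and moves its head by one cell. Each control state carries a *display* in $\{0,1\}$.

In the *slowed run*, every cell holds a tape symbol and possibly a mark of color $1$ or $2$. A finite *register* holds the control state, a current color, a stored direction, and a phase. Initially the current color is $1$, only cell $0$ is marked, with that color, and the phase is *read*.

A *cursor* lies between two cells, initially at position $1/2$. In period $t$ it moves one unit in a uniformly random direction $d_t\in\{-1,1\}$. The cell it jumps over is the *crossed cell*. The other cell adjacent to it before the jump is the *trailing cell*. Period $t$ is *active*, written $\theta_t=1$, with probability $\alpha$. It also has a fair coin $\omega_t$. All these variables are independent.

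In an inactive period only the cursor moves. In an active period the following rule is applied, with input bit $b_{t-1}$.

- *Phase read.* If the crossed cell has the current color, perform one step of the machine on its symbol. Write the new symbol, store the new control state and the direction of the head, and pass to *copy*.
- *Phase copy.* If $d_t$ is the stored direction and the trailing cell has the current color, mark the crossed cell with the other color and pass to *erase*.
- *Phase erase.* If the crossed cell has the current color, remove its mark, switch the current color, and pass to *read*.

If the relevant condition fails, nothing changes. Thus an active period replaces the register $\rho$ and the content $\gamma$ of the crossed cell by a pair

$$\Phi(\rho,\gamma,\gamma',d_t,b_{t-1},\omega_t),$$

where $\gamma'$ is the content of the trailing cell.

An *input rule* $b$ sets $b_0=0$ and specifies each $b_t$ as a function of $d_1,\ldots,d_t$ and of a random seed independent of $(d,\theta,\omega)$. Let $g(\rho)$ be the display of the control state in $\rho$. Let $G_t(b)$ be the expected display at the end of period $t$, and let $S(t)\le t$ be the number of machine steps performed by then.

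**Lemma 3.1.** *There is a computable nondecreasing function $T$, depending only on $\alpha$ and satisfying $T(n)\ge n$, such that for every machine and input rule*

$$\mathbb P\{S(T(n))\ge n\}\ge1-1/n,\qquad n\ge1.$$

*In particular, $S(t)\to\infty$ almost surely.*

**Proof.** An *$n$-sweep* is a run of consecutive active periods in which the cursor goes straight from $-n-\frac12$ to $n+\frac12$ and straight back. While fewer than $n$ steps have been performed, the next change of phase requires only an active crossing of a specified cell of $[-n,n]$, perhaps in a specified direction. Every sweep that begins at such a time therefore contains a change of phase. Hence $3n$ disjoint sweeps force $n$ steps.

By recurrence of the simple random walk, there are almost surely infinitely many disjoint $n$-sweeps. The probability that the first $t$ periods contain $3n$ of them is thus a computable rational number that tends to $1$. A search over $t$ yields $T(n)$. □

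### 3.2. The team

Choose a prime $q\ge24\alpha^{-2}$ that exceeds both the number of register values and the number of cell contents. Let $F$ be the field of order $q$. Code register values and cell contents by elements of $F$, with $0$ for the unmarked blank cell. Reserve an unused register code $\dagger$. Extend $\Phi$ and the $\{0,1\}$-valued function $g$ arbitrarily to all arguments in $F$.

An *entry* is a pair $e=(\operatorname{data}e,\operatorname{seal}e)\in F\times(F^6\cup\{\bot\})$. Fix an injection $e\mapsto(e_0,\ldots,e_7)$ of the entries into $F^8$. For $\kappa,r\in F$ and $m\in F^4$, put

$$H_\kappa(e)=\sum_{j=0}^7e_j\kappa^j,\qquad \operatorname{Enc}(m,r)=\Bigl(m,\ r,\ r^6+\sum_{j=1}^4m_jr^j\Bigr)\in F^6 .$$

The values of $\operatorname{Enc}$ are called *codewords*. This is the code of [8].

**Lemma 3.2.** *(a) If $e\ne e'$, then $H_\kappa(e)=H_\kappa(e')$ for at most $7$ values of $\kappa$.*

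*(b) If $m\in F^4$ and $0\ne\Delta\in F^6$, then $\operatorname{Enc}(m,r)+\Delta$ is a codeword for at most $5$ values of $r$.*

**Proof.** Part (a) counts the roots of a nonzero polynomial. In (b), the condition is

$$(r+\Delta_5)^6-r^6+\sum_{j=1}^4\bigl[(m_j+\Delta_j)(r+\Delta_5)^j-m_jr^j\bigr]-\Delta_6=0 .$$

If $\Delta_5\ne0$, the leading term is $6\Delta_5r^5$. If $\Delta_5=0$, the left side is the nonzero polynomial $\sum_{j\le4}\Delta_jr^j-\Delta_6$. □

*Signals.* The signal of member $k$ is a pair $(d,u^k)$. The direction $d\in\{-1,1\}$ is common to both members, and

$$u^k=\bigl(u^k[\mathrm{reg}],u^k[\mathrm{cell}],u^k[\mathrm{seal}],u^k[1],u^k[2]\bigr)\in F\times F\times F^6\times F\times F .$$

We call $z=u^1-u^2$ the *message*.

*Actions.* An action of member $k$ consists of

- a *report* $(\rho^k,e^k_{-1},e^k_{1})$, made up of an element of $F$ and two entries;
- a *checksum* $f^k\in F$; and
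- a *guess* in $F$ of the partner's checksum.

Member $1$ also chooses an input bit $b$. For a joint action we write

$$\rho=\rho^1-\rho^2,\qquad\gamma_d=\operatorname{data}e^1_d-\operatorname{data}e^2_d .$$

*Faithful reports.* Each member is meant to keep a private register and a private tape of entries. Initially all entries are $(0,\bot)$, except that member $1$ holds the code of the marked blank as the data of cell $0$. Member $1$ starts with the initial register value, and member $2$ with $0$.

On receiving $(d,u^k)$, member $k$ moves the cursor in direction $d$ and adds $u^k[\mathrm{reg}]$ to the private register. The entry $e$ of the crossed cell is replaced by

$$\bigl(\operatorname{data}e+u^k[\mathrm{cell}],\ u^k[\mathrm{seal}]\bigr).$$

The *faithful report* consists of the private register and the entries now to the left and right of the cursor. It is a function of the member's own signals, and it is defined whatever the member actually reports. Let $a_0$ consist of the initial faithful reports, with checksums, guesses, and input bit equal to $0$.

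*States.* The states are $*$ and all pairs $(\bar a,y)$ of a joint action and a joint signal $y=(d,u^1,u^2)$. State $(\bar a,y)$ emits the signal $y$. State $*$ draws $d$, $u^2$, and $r\in F$ independently and uniformly, and emits $(d,u^2+z,u^2)$ with

$$z=(0,0,\operatorname{Enc}(0,r),0,0).$$

*Tests.* Suppose that action $a$ is taken in state $i$. An *alarm* occurs if any of the following tests fails. The first applies in every state. The other two apply only if $i=(\bar a,y)$, and bars denote components of $\bar a$.

- (T1) On each side of the cursor, the two reported seals are both $\bot$, or both lie in $F^6$ and their difference (member $1$ minus member $2$) is a codeword.
- (T2) For $k=1,2$, we have $\rho^k=\bar\rho^k+u^k[\mathrm{reg}]$ and $e^k_{-d}=(\operatorname{data}\bar e^k_d+u^k[\mathrm{cell}],\,u^k[\mathrm{seal}])$.
- (T3) If the seals of $\bar e^1_d$ and $\bar e^2_d$ are both $\bot$, then $e_d^1=e_d^2=(0,\bot)$. If their difference has the form $\operatorname{Enc}((1,\kappa,h^1,h^2),r)$, then $H_\kappa(e^k_d)=h^k$ for $k=1,2$.

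Separately, member $k$ is *caught* if $i=(\bar a,y)$ and

$$(\rho^k,f^k)\ne\bigl(\bar\rho^k+u^k[\mathrm{reg}],\ \bar f^k+u^k[k]\bigr).\tag{1}$$

*Transitions.* From $(i,a)$ the state moves to $*$ with probability $1-\alpha$. Otherwise $d$, $u^2$, a coin $\omega$, and $\kappa,r,\xi^1,\xi^2\in F$ are drawn independently and uniformly. The new state is $(a,(d,u^2+z,u^2))$, where

$$(z[\mathrm{reg}],z[\mathrm{cell}])=\begin{cases}(\dagger-\rho,\,0)&\text{if there is an alarm or }\rho=\dagger,\\ \Phi(\rho,\gamma_d,\gamma_{-d},d,b,\omega)-(\rho,\gamma_d)&\text{otherwise,}\end{cases}$$

$$z[\mathrm{seal}]=\operatorname{Enc}\bigl((1,\kappa,H_\kappa(e^1_{-d}),H_\kappa(e^2_{-d})),\,r\bigr),$$

$$z[1]=\xi^1\,\mathbf 1\{\text{member 1 is caught}\},\qquad z[2]=-\xi^2\,\mathbf 1\{\text{member 2 is caught}\}.$$

The first state has distribution $p(\cdot\mid *,a_0)$.

*Costs.* A period is *penalized* if there is an alarm, a member is caught, $\rho=\dagger$, or a guess differs from the partner's checksum. A penalized period costs $M$. Any other period costs $g(\rho)$.

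The first coordinate of $z[\mathrm{seal}]$ shows whether the state is $*$. If it is not, then $i_t=(a_{t-1},y_t)$. The team therefore belongs to $\mathscr T_\alpha$.

### 3.3. The cost of deviating

Fix a deterministic strategy. We realize the play using independent uniform vectors $u^2_t$ and independent variables

$$\zeta_t=(\theta_t,d_t,\omega_t,\kappa_t,r_t,\xi_t^1,\xi_t^2),\qquad t\ge1,$$

where $\theta_t=0$ means that $i_t=*$. Variables with index $t$ are used to produce $i_t$ and $y_t$. We write $\zeta$, $d$, and $u^k$ for the entire sequences.

**Lemma 3.3.** *For each $k$, the vectors $u^k_t$ are independent and uniform, and $u^k$ is independent of $\zeta$. The play through period $t$ is a function of $(u^k_s,\zeta_s)_{s\le t}$.*

**Proof.** Fix $\zeta$. Then $u^1_t=u^2_t+z_t$, where $z_t$ is determined by $\zeta_t$ and the play through period $t-1$. Thus $(u^2_s)_{s\le t}\mapsto(u^1_s)_{s\le t}$ is a triangular bijection, and it preserves the uniform distribution. The play can be reconstructed recursively from either sequence. □

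Conditioning on $(d,u^k)$ therefore fixes all past and future actions of member $k$, while the other components of $\zeta$ keep their joint distribution.

Say that member $k$ *jumps* in period $s$ if (1) holds with $\bar a=a_{s-1}$, $a=a_s$, and $y=y_s$. Jumps are determined by $(d,u^k)$. A member is caught exactly when it jumps in an active period. By construction,

$$u^k_s[k]=u^l_s[k]+\eta_s,\qquad \eta_s=\xi^k_s\,\mathbf 1\{\theta_s=1\text{ and $k$ is caught in period }s-1\}.\tag{2}$$

For the next two lemmas fix $t$, and let $\Pi$ be the event that period $t$ is penalized. The first lemma says that a jump has a permanent cost, however many further jumps are made to repair it.

**Lemma 3.4.** *Let $\pi_k$ be the probability that member $k$ jumps in some period $s\le t$. Then $\pi_k\le4\alpha^{-4}\,\mathbb P(\Pi)$.*

**Proof.** Assume $\pi_k>0$. Let $J$ be the last period $s\le t$ in which $k$ jumps, with $J=0$ if there is none. Put

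$$\Gamma=\{J\ge1,\ \theta_J=\theta_{J+1}=1\}.$$

Since $J$ is a function of $(d,u^k)$, Lemma 3.3 gives $\mathbb P(\Gamma)=\alpha^2\pi_k$.

Let $\mathscr G$ be generated by $u^l$ and all components of $\zeta$ other than the sequence $\xi^k$. Construct a second play from these same variables and an independent copy $\xi'$ of $\xi^k$, and denote its quantities by primes. Given $\mathscr G$, the two plays are independent and identically distributed. Member $l$ receives the same signals in both, and so makes the same guesses.

The sequence $\xi^k$ has no effect on the play up to and including the first jump of $k$. Hence $\{J\ge1\}\in\mathscr G$. This event contains $\Gamma$, so the Cauchy–Schwarz inequality gives

$$\mathbb P(\Gamma\cap\Gamma')=\mathbb E\bigl[\mathbb P(\Gamma\mid\mathscr G)^2\bigr]\ge\frac{\mathbb P(\Gamma)^2}{\pi_k}=\alpha^4\pi_k.\tag{3}$$

Write $f_s$ and $f'_s$ for the checksums of member $k$ in the two plays. Fix $1\le s<t$. On $\Gamma\cap\{J'\le J=s\}$, member $k$ has no jump in periods $s+1,\ldots,t$ of either play. By (2),

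$$f_t=f_s+\xi^k_{s+1}+\sum_{j=s+1}^tu^l_j[k],\qquad f'_t=f'_s+\eta'_{s+1}+\sum_{j=s+1}^tu^l_j[k].$$

On this event, $f_t=f'_t$ therefore requires

$$\xi^k_{s+1}=f'_s+\eta'_{s+1}-f_s.\tag{4}$$

Now regard both plays as functions of $(u^k,\zeta,\xi')$, where $u^k$ belongs to the first play. These three families are independent by Lemma 3.3. The event $\Gamma\cap\{J=s\}$ depends only on $(u^k,d,\theta)$. The right side of (4) depends only on $(u^l_j,\zeta_j)_{j\le s}$, $\theta_{s+1}$, and $\xi'$. Moreover, $(u^l_j)_{j\le s}$ is a function of $(u^k_j,\zeta_j)_{j\le s}$. Thus neither the event nor the right side involves the uniform variable $\xi^k_{s+1}$. It follows that

$$\mathbb P(\Gamma,\ J'\le J=s,\ f_t=f'_t)\le\mathbb P(\Gamma,\ J=s)/q .$$

Summing over $s$, and then exchanging the two plays, we obtain

$$\mathbb P\bigl(\Gamma\cap\Gamma',\ \max(J,J')<t,\ f_t=f'_t\bigr)\le2\alpha^2\pi_k/q.\tag{5}$$

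On the rest of $\Gamma\cap\Gamma'$, period $t$ is penalized in at least one play. Either member $k$ is caught in period $t$ of one play, or $f_t\ne f'_t$ and the partner's guess is wrong in at least one. By (3), (5), and $q\ge4\alpha^{-2}$,

$$2\,\mathbb P(\Pi)\ge\alpha^4\pi_k-2\alpha^2\pi_k/q\ge\alpha^4\pi_k/2.\qquad\square$$

Let $U_t$ be the event that some report in periods $1,\ldots,t$ is not faithful. Let $W_t$ be the event that an alarm occurs in one of these periods.

**Lemma 3.5.** *We have $W_t\subseteq U_t$ and $\mathbb P(U_t)\le4\alpha^{-2}\,\mathbb P(W_t)$.*

**Proof.** We first describe what (T3) examines. Suppose that cell $j$ is crossed in period $\tau$ in direction $d_\tau$. Then $e^k_{d_\tau}$ reports on cell $j+d_\tau$. If $j$ has never been crossed before, its faithful seals in period $\tau-1$ are $\bot$, and the faithful entries of $j+d_\tau$ are $(0,\bot)$.

Otherwise, let $s<\tau$ be the preceding crossing of $j$. It had direction $-d_\tau$ and trailing cell $j+d_\tau$, and that cell has not been crossed since. If $\theta_s=1$, the faithful seals of $j$ in period $\tau-1$ encode $\kappa_s$ and the hashes of the entries reported for $j+d_\tau$ in period $s-1$. If $\theta_s=0$, they impose no condition.

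Consequently (T3) is passed as long as all reports are faithful. The same is clear for (T1) and (T2). Hence $W_t\subseteq U_t$.

Let $\tau_k$ be the first period in which the report of $k$ is not faithful. Let $\lambda_k\ge\tau_k$ be the first period in which a seal reported by $k$ is not faithful. Both may be infinite, and both are functions of $(d,u^k)$. Put $\beta_k=\mathbb P\{\tau_k\le t\}$, and choose $k$ with $\beta_k\ge\beta_l$. Then $\mathbb P(U_t)\le2\beta_k$.

*A seal falsified by one member alone.* Let $B$ be the event that $\lambda_l\le t$, that $\lambda_l<\lambda_k$, and that (T1) is passed in period $\lambda_l$. Condition on $(d,u^l)$ with $\lambda_l\le t$, and choose a cell whose seal $l$ falsifies in that period. On $B$, the seal reported by $k$ for this cell is faithful.

The two faithful seals are both $\bot$ or both in $F^6$. So $B$ is impossible if either the false seal or the faithful one is $\bot$. Otherwise, let $s\le\lambda_l$ be the latest crossing of the cell. Then $B$ requires $\operatorname{Enc}(m_s,r_s)+\Delta$ to be a codeword, where $z_s[\mathrm{seal}]=\operatorname{Enc}(m_s,r_s)$ and $\Delta\ne0$ is fixed by the conditioning.

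The vector $m_s$ is determined by $\theta_s,d_s,\kappa_s$ and the play before period $s$. It is therefore conditionally independent of the uniform variable $r_s$. Lemma 3.2(b) gives

$$\mathbb P(B)\le5\beta_l/q .$$

*The first false report of $k$.* Condition on $(d,u^k)$ with $\tau=\tau_k\le t$. Define an event $E\subseteq\{\tau_k\le t\}$ as follows. We always require $\theta_\tau=1$. If $e^k_{d_\tau}$ is false and the crossed cell has a preceding crossing $s<\tau$, we also require that $\theta_s=1$ and that $H_{\kappa_s}$ separate the false entry from the faithful one. Both entries are fixed by the conditioning, so Lemma 3.2(a) gives

$$\mathbb P(E)\ge\alpha^2(1-7/q)\beta_k .$$

Suppose that $E$ occurs. If $\lambda_l\ge\tau$, then all seals reported before $\tau$, and all reports of $k$ before $\tau$, are faithful. A false $\rho^k$ or $e^k_{-d_\tau}$ then fails (T2), and a false $e^k_{d_\tau}$ fails (T3). If $\lambda_l<\tau$, then $\lambda_l<\lambda_k$, and (T1) fails in period $\lambda_l$ unless $B$ occurs. Therefore

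$$\mathbb P(W_t)\ge\mathbb P(E)-\mathbb P(B)\ge(\alpha^2-12/q)\beta_k\ge\alpha^2\beta_k/2\ge\alpha^2\,\mathbb P(U_t)/4.\qquad\square$$

**Theorem 3.1 (Faithful simulation).** *From a rational $\alpha\in(0,1)$ and a machine, one can compute a team in $\mathscr T_\alpha$ with the following properties.*

*(a) For every fixed sequence $b$ of input bits with $b_0=0$, some deterministic strategy $x$ satisfies $c_t(x)=G_t(b)$ for all $t$.*

*(b) For every strategy $x$, deterministic or randomized, there is an input rule $b$ such that*

$$c_t(x)\ge G_t(b)+\mathbb P(U_t)\qquad\text{for all }t.$$

**Proof.** The construction of §3.2 is effective. Fix a deterministic strategy. By Lemma 3.3, the input bits of member $1$ form an input rule $b$ with seed $u^1$. Let $R_t$ be the register of the slowed run driven by these bits and by $(d,\theta,\omega)$.

Outside $U_t$ there is no alarm through period $t$. By induction, the differences of the private registers and of the data on the private tapes are then the register and the tape of the slowed run. In particular, $\rho_t=R_t\ne\dagger$ outside $U_t$.

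For (a), let both members report faithfully, and let member $1$ enter the given bits. Let member $k$ announce the checksum $\sum_{s\le t}u^k_s[k]$ and the guess $\sum_{s\le t}u^k_s[l]$. Nobody jumps, so both guesses are correct by (2). No period is penalized, and period $t$ costs $g(R_t)$.

For (b), let $\nu$ be the first period with an alarm. Since $\theta_{s+1}$ is independent of the play through period $s$,

$$\mathbb P\{\nu\le t,\ \theta_{\nu+1}=1\}=\alpha\,\mathbb P(W_t).$$

Suppose that this event occurs and that nobody jumps through period $t$. If $\nu=t$, period $t$ is penalized. If $\nu<t$, then $\rho_{\nu+1}=\cdots=\rho_t=\dagger$, and again period $t$ is penalized. By Lemma 3.4,

$$\alpha\,\mathbb P(W_t)\le\mathbb P(\Pi)+\pi_1+\pi_2\le9\alpha^{-4}\,\mathbb P(\Pi).$$

Lemma 3.5 now gives $\mathbb P(U_t)\le36\alpha^{-7}\,\mathbb P(\Pi)$.

On every outcome, the cost of period $t$ is at least

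$$g(R_t)-\mathbf 1_{U_t}+(M-1)\mathbf 1_\Pi .$$

Because $M-1\ge72\alpha^{-7}$, taking expectations proves (b) for deterministic strategies. For a randomized strategy, integrate the inequality and include the strategy drawn in the seed. □

## 4. Application to average optimality

It remains to choose suitable machines. In all the results below, $v$ is unchanged if only deterministic strategies are admitted.

**Theorem 4.1 (Prescribed lower and upper values).** *Let $\alpha\in(0,1)$ be rational, and let $(w_n)$ be a computable sequence of rationals in $[0,1]$. From a program for $(w_n)$, one can compute a team in $\mathscr T_\alpha$ for which*

$$\liminf_N\frac{V_N}N=\liminf_nw_n,\qquad v=\limsup_N\frac{V_N}N=\limsup_nw_n .$$

*In particular, $V_N/N$ need not converge.*

**Proof.** Changing $w_n$ by at most $2^{-n}$, we may assume that it is a binary fraction with $n$ digits. Consider a machine that ignores its input, initially displays $0$, and works in stages. In stage $n$ it does the following.

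1. It computes the digits of $w_n$ and scans all of them, comparing them with coin tosses. This produces a bit that equals $1$ with probability $w_n$.
2. At some step $K_n$ it displays this bit, which remains displayed until step $K_{n+1}$.
3. It computes an upper bound $s_n\ge n$ on the number of cells visited by step $K_n$, and then spends more than $nT(2^{s_n^2})$ further steps.

The coins affect only a separate component of the control state, which holds the comparison and the display. The rest of the computation is deterministic. Hence the $K_n$ are deterministic, and $S(t)$ is independent of the coins.

The deterministic part never repeats a configuration, because the stage number is unbounded. Counting configurations gives $K_n\le L^{s_n}$ for a constant $L$. Thus $K_n\le2^{s_n^2}$ and $K_{n+1}>nT(K_n)$ for all large $n$.

The expected display does not depend on the input rule, and equals

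$$G_t=\sum_nw_n\,\mathbb P\{K_n\le S(t)<K_{n+1}\}.$$

By Theorem 3.1, one deterministic strategy minimizes the expected cost of every period. Therefore $V_N=\sum_{t\le N}G_t$ and $v=\limsup_NV_N/N$. Since $S(t)\to\infty$, all limit points of $G_t$, and hence of $V_N/N$, lie between $\liminf w_n$ and $\limsup w_n$.

For large $n$ and $T(K_n)\le t\le nT(K_n)$, we have $S(t)\le t<K_{n+1}$. Also $S(t)\ge K_n$ with probability at least $1-1/K_n$. Hence $|G_t-w_n|\le1/K_n$ throughout this range. At $N=nT(K_n)$ we obtain $V_N/N=w_n+o(1)$, which proves the theorem. □

Conversely, $V_N/N$ is a computable rational sequence for every finite team with rational data. The same holds for nonhomogeneous problems whose finite rational data are computable from the period. Theorem 4.1 thus describes exactly which pairs of lower and upper values in $[0,1]$ can occur. Homogeneity and resets exclude none of them.

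**Corollary 4.1.** *Fix a rational $\alpha\in(0,1)$. No algorithm, even with an oracle for the halting problem, computes $v$ to within $1/3$ for all teams in $\mathscr T_\alpha$.*

**Proof.** Given a program that enumerates a set of integers, let $w_n=1$ if a new element appears at its $n$th step, and let $w_n=0$ otherwise. The team of Theorem 4.1 has $v=0$ if the set is finite and $v=1$ if it is infinite. Finiteness of an enumerated set is $\Sigma^0_2$-complete, and so is not decidable with a halting oracle (Soare [15]). □

The next theorem shows that both conclusions of [18], existence and the average optimality of strongly efficient strategies, can fail even when $V_N/N$ converges.

**Theorem 4.2 (No average optimal strategy).** *For every rational $\alpha\in(0,1)$ there is a team in $\mathscr T_\alpha$ for which*

*(a) $v=1/2$, but $A(x)>1/2$ for every strategy $x$, deterministic or randomized;*

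*(b) $V_N/N\to0$; and*

*(c) every horizon limit $x$ has $A(x)\ge1$.*

**Proof.** Put $Q(j)=jT(T(j)+1)$, a strictly increasing computable function. The machine displays $1$ and writes one tally per step until it reads the input bit $1$. Let $n\in\{1,2,\ldots,\infty\}$ be the step at which this happens.

At step $n$ the display becomes $0$, and the input is ignored from then on. The display remains $0$ for at least $Q(n+1)$ further steps. The machine then tosses $n$ coins to choose a *final display*, which is $1$ with probability $\frac12+2^{-n}$ and is kept forever. Given $n$, the number of steps before the final display appears is bounded.

(a) Since $S(t)\to\infty$, every input rule satisfies

$$\lim_tG_t(b)=\mathbb P\{n=\infty\}+\mathbb E\bigl[(\tfrac12+2^{-n})\mathbf 1\{n<\infty\}\bigr]>\tfrac12 .$$

Theorem 3.1(b) gives $A(x)>1/2$ for every $x$.

Let $b^j$ be the fixed input sequence $b^j_t=\mathbf 1\{t\ge T(j)\}$. Under $b^j$ we have $n=S(T(j))+1$, which exceeds $j$ with probability at least $1-1/j$. By Theorem 3.1(a), $v\le\frac12+2^{-j}+1/j$ for every $j$. Hence $v=1/2$.

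(b) For large $N$, choose $j$ with $Q(j)\le N<Q(j+1)$, and use $b^j$. By Lemma 3.1, with probability at least $1-2/j$ we have both

$$n>j\qquad\text{and}\qquad S\bigl(T(T(j)+1)\bigr)\ge T(j)+1\ge n .$$

On this event the display is $0$ from period $T(T(j)+1)\le N/j$ through period $N$, because $S(N)\le N<Q(n+1)$. Thus $V_N/N\le3/j$, which tends to $0$.

(c) Let $x^N$ be any deterministic strategy optimal for horizon $N$, and let $b^{(N)}$ be its input rule from Theorem 3.1(b). Fix $t$. Let $\epsilon_N$ be the probability that the slowed run under $b^{(N)}$ reads an input bit $1$ by period $t$.

On that event $n\le t$, so the final display appears within a number of steps that depends only on $t$. For every integer $L$ above this number, and all $s\ge T(L)$, Lemma 3.1 gives

$$G_s(b^{(N)})\ge\epsilon_N/2-1/L .$$

Since $V_N\ge\sum_{s\le N}G_s(b^{(N)})$, part (b) implies $\limsup_N\epsilon_N\le2/L$. As $L$ is arbitrary, $\epsilon_N\to0$. Consequently,

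$$c_t(x^N)\ge G_t(b^{(N)})\ge1-\epsilon_N\longrightarrow1 .$$

A horizon limit $x$ agrees in its first $t$ periods with such strategies $x^N$ for arbitrarily large $N$. Hence $c_t(x)\ge1$ for every $t$. □

Finite state controllers are nearly optimal for discounted teams (Bernstein et al. [2]), and for the average cost of a single decision maker [7]. Say that member $k$ has *bounded memory* under a deterministic strategy if there is a finite set of memory states such that the member's action and next memory state are functions of the period, the current memory state, and the current signal. The member may thus use a clock freely.

**Theorem 4.3 (Bounded memory).** *For every rational $\alpha\in(0,1)$ there is a team in $\mathscr T_\alpha$ with $v=0$ such that $A(x)\ge1$ whenever at least one member has bounded memory under $x$. The same bound holds for every mixture of such strategies.*

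**Proof.** Use a machine that always displays $0$. By Theorem 3.1, $v=0$ and $c_t(x)\ge\mathbb P(U_t)$. It suffices to show that a member with $L$ memory states almost surely makes an unfaithful report.

Choose $n$ with $Lq^{-6(n-1)}\le1/2$, and divide time into blocks of $2n$ periods. In each block, with conditional probability $4^{-n}$, the cursor moves $n$ times to the right and then $n$ times to the left. On the way back, faithful reports must reproduce the first $n-1$ seals received in the block.

By Lemma 3.3, these seals are uniform on $F^{6(n-1)}$ and independent of the member's other signals. Given the signals on the way back, the member can produce at most $L$ sequences of reports, one for each memory state at the turn. The reports are therefore all faithful with probability at most $1/2$.

Given the member's earlier signals, each block thus contains an unfaithful report with probability at least $4^{-n}/2$. Hence $\mathbb P(U_t)\to1$. For mixtures, apply bounded convergence. □

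## 5. Discussion

Nothing here conflicts with [18]. The deterministic state of a team is the joint distribution of the physical state and both private histories. A reset erases the physical state but leaves the correlation between the histories intact. Theorem 3.1 shows that this correlation can carry an irreversible computation, although each member's own signals are independent and uniform under every strategy.

Some growth of the penalty $M$ is necessary. Suppose that a team satisfies Definition 2.1(i) and has costs in $[0,M]$, and put $c^*=\min_ac(*,a)$. From period $2$ on, every strategy has expected cost at least $(1-\alpha)c^*$ per period. A suitable constant action has expected cost at most $(1-\alpha)c^*+\alpha M$. An oscillation of $V_N/N$ between $0$ and $1$ therefore requires $M\ge1/\alpha$. We do not know the correct order of $M$ between $\alpha^{-1}$ and $\alpha^{-7}$.

The correlated observation noise in state $*$ is only a convenience. If $*$ is split into one state for each joint signal, the signals become deterministic functions of the state. The reset then draws the state from a fixed distribution, the coefficient $\psi$ remains at most $\alpha$, and all expected costs are unchanged.

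On the other hand, zero transition probabilities are essential, as Appendix A shows. Our teams are also large, and it would be of interest to find the smallest team with resets for which $V_N/N$ diverges.

## Appendix A. Positive transition probabilities

For comparison, we record that the usual span argument does extend to teams when every transition is possible.

**Proposition A.1.** *Suppose that the costs lie in $[0,M]$ and that $p(j\mid i,a)\ge\delta>0$ for all $i,j,a$. Then $|V_n-nv|\le M/\delta$ for all $n$, and every horizon limit is average optimal.*

**Proof.** Let $C_i(x,n)$ be the expected cost of $n$ periods from the initial state $i$. With $x$ ranging over deterministic strategies, put

$$\underline V_n=\min_x\min_iC_i(x,n),\qquad\overline V_n=\min_x\max_iC_i(x,n).$$

Then $\underline V_n\le V_n\le\overline V_n$. Conditioning on the past shows that $\underline V$ is superadditive. Restarting the strategy shows that $\overline V$ is subadditive.

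Given the first state and signals, the worst state for the continuation strategy is entered with probability at least $\delta$. Hence

$$\underline V_{n+1}\ge\delta\overline V_n+(1-\delta)\underline V_n,\qquad\overline V_{n+1}\le M+\overline V_n .$$

By induction, $\overline V_n-\underline V_n\le M/\delta$. The two sequences thus have a common growth rate $v^*$, with $\underline V_n\le nv^*\le\overline V_n$.

If $x$ is optimal for a horizon $N>n$, then

$$C(x,n)+\underline V_{N-n}\le V_N\le V_n+\overline V_{N-n}.$$

Every horizon limit therefore satisfies $C(x,n)\le V_n+M/\delta$ for all $n$. Since no strategy has $n$-period cost below $V_n$, such a limit is average optimal and $v=v^*$. □

## References

[1] Barlow, M. T., M. Émery, F. B. Knight, S. Song, M. Yor. 1998. Autour d'un théorème de Tsirelson sur des filtrations browniennes et non browniennes. *Séminaire de Probabilités XXXII*, Lecture Notes in Math. 1686. Springer, Berlin, 264–305.

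[2] Bernstein, D. S., C. Amato, E. A. Hansen, S. Zilberstein. 2009. Policy iteration for decentralized control of Markov decision processes. *J. Artificial Intelligence Res.* **34** 89–132.

[3] Bernstein, D. S., R. Givan, N. Immerman, S. Zilberstein. 2002. The complexity of decentralized control of Markov decision processes. *Math. Oper. Res.* **27** 819–840.

[4] Blum, M., W. Evans, P. Gemmell, S. Kannan, M. Naor. 1994. Checking the correctness of memories. *Algorithmica* **12** 225–244.

[5] Chatterjee, K., D. Lurie, R. Saona, B. Ziliotto. 2024. Ergodic unobservable MDPs: Decidability of approximation. arXiv:2405.12583.

[6] Chatterjee, K., D. Lurie, R. Saona, B. Ziliotto. 2026. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480.

[7] Chatterjee, K., R. Saona, B. Ziliotto. 2022. Finite-memory strategies in POMDPs with long-run average objectives. *Math. Oper. Res.* **47** 100–119.

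[8] Cramer, R., Y. Dodis, S. Fehr, C. Padró, D. Wichs. 2008. Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors. *EUROCRYPT 2008*, Lecture Notes in Comput. Sci. 4965. Springer, Berlin, 471–488.

[9] Demirci, Y. E., A. D. Kara, S. Yüksel. 2023. Average cost optimality of partially observed MDPs: Contraction of non-linear filters, optimal solutions and approximations. arXiv:2312.14111.

[10] Feige, U., A. Shamir. 1992. Multi-oracle interactive protocols with constant space verifiers. *J. Comput. System Sci.* **44** 259–271.

[11] Hermanns, H., J. Krčál, S. Vester. 2016. Distributed synthesis in continuous time. arXiv:1601.01587.

[12] Madani, O., S. Hanks, A. Condon. 2003. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* **147** 5–34.

[13] Rosenberg, D., E. Solan, N. Vieille. 2002. Blackwell optimality in Markov decision processes with partial observation. *Ann. Statist.* **30** 1178–1193.

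[14] Schochetman, I. E., R. L. Smith. 1998. Existence and discovery of average optimal solutions in deterministic infinite horizon optimization. *Math. Oper. Res.* **23** 416–432.

[15] Soare, R. I. 1987. *Recursively Enumerable Sets and Degrees*. Springer, Berlin.

[16] Stettner, Ł. 2025. Long run control of nonhomogeneous Markov processes. arXiv:2506.15542.

[17] Tsirelson, B. 1997. Triple points: From non-Brownian filtrations to harmonic measures. *Geom. Funct. Anal.* **7** 1096–1142.

[18] Wachs, A. O., I. E. Schochetman, R. L. Smith. 2011. Average optimality in nonhomogeneous infinite horizon Markov decision processes. *Math. Oper. Res.* **36** 147–164.

[19] Witsenhausen, H. S. 1973. A standard form for sequential stochastic control. *Math. Systems Theory* **7** 5–11.

[20] Ziliotto, B. 2016. Zero-sum repeated games: Counterexamples to the existence of the asymptotic value and the conjecture maxmin = lim $v_n$. *Ann. Probab.* **44** 1107–1133.
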